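# Sharp $L^2$ error bounds for physics-informed soft policy iteration with controlled diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study soft policy iteration for entropy-regularized stochastic control when both steps are carried out by neural networks. For uncontrolled diffusion and a large discount rate, Kim, Cho, Kim and Kim bound the $L^2$ value error by $C(q+r)+C\kappa^n$, where $q$ is the PDE residual and $r$ is the policy error. We prove the bound $C(q+\omega_d(r))+C\kappa^n$ for every positive discount rate, and we allow control in the diffusion with no smallness or Cordes condition. Here $\omega_d(r)$ is $r^2$ for $d\le3$, of order $r^2\sqrt{\log(1/r)}$ for $d=4$, and $r^{1+4/d}$ for $d\ge5$. When the diffusion is controlled and $d\ge3$, the residuals must also be bounded pointwise by some constant, which need not be small. Under this bound, the optimality gap of the learned policy is of order $q^2+r^2+\kappa^n$. Examples show that the orders in $q$ and $r$ are optimal and that the pointwise bound cannot be dropped.

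## 1 Introduction

Entropy regularization replaces the maximum in a Hamilton–Jacobi–Bellman (HJB) equation by a soft maximum, and the optimal feedback by a Gibbs distribution (Wang, Zariphopoulou and Zhou 2020; Tang, Zhang and Zhou 2022). Soft policy iteration (PI) solves the resulting exploratory equation through a sequence of linear problems. In high dimensions these are handed to physics-informed neural networks (PINNs), whose training controls errors only on average.

Much is known about exact PI. For uncontrolled diffusion, Huang, Wang and Zhou (2025) prove convergence, and Ma, Wang and Zhang (2024) obtain a super-exponential rate under large discounting. Tran, Wang and Zhang (2025) allow a small control in the diffusion. Convergence without smallness is proved by Miao (2026), in arXiv:2612.40236, and by Wang and Zhou (2026), who obtain algebraic rates on the infinite horizon.

The error analyses of inexact PI closest to ours concern uncontrolled diffusion. Kerimkulov, Šiška and Szpruch (2020) and Ito, Reisinger and Zhang (2021) treat unregularized problems. Kim et al. (2025b) give interior bounds from $L^p$ residuals with $p>d$. Jiao et al. (2026) bound the optimality gap of finite-horizon soft PI by the suprema of the residuals and of the Kullback–Leibler (KL) errors. Our starting point is Theorem 2 of Kim et al. (2025a). For a sufficiently large discount rate and a drift supported in a ball $\mathcal X$, it states that

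$$\|\tilde v^n-V\|_{L^2(\mathcal X)}\le C(q+r)+C_{\mathcal X}\kappa^n, \tag{1}$$

where $q$ and $r$ bound the $L^2$ norms of the residuals and of the policy errors.

In this work we sharpen (1) and extend it to fully nonlinear equations. The difficulty is that a learned policy now determines the leading coefficients, with no uniform modulus of continuity. Energy estimates and Girsanov's theorem are then unavailable, and Aleksandrov's estimate needs residuals in $L^d$. The usual route to an $L^2$ theory is the Cordes condition (Smears and Süli 2014). We instead compare the occupation measure of any policy with that of the optimal one, and bound the difference by the policy's own optimality gap. Second-order dependence on errors is suggested by the classical view of PI as Newton's method (Puterman and Brumelle 1979). Here it is obtained globally, from errors that are small only in the mean.

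Our contributions are as follows.

- We prove a pointwise contraction for the optimality gap, forced by the squared residual and the KL error (Theorem 1). It holds for every discount rate, in every dimension, and for controlled diffusion.
- We deduce (1) with a superlinear function $\omega_d(r)$ in place of $r$, and a quadratic bound on the optimality gap (Theorem 2).
- We show that these orders are optimal, even for constant diffusion, and that the pointwise bound on the residual cannot be omitted (Proposition 3).

We measure errors on $\mathbb R^d$, or on a training ball with a buffer (Corollary 1). Kim et al. (2025a) measure them on $\mathcal X$ alone. Proposition 3 shows that, read literally, this is insufficient without boundary information.

## 2 Problem setup

### 2.1 Exploratory HJB equations

Let $U\subset\mathbb R^m$ be either compact with positive volume or finite. We write $du$ for Lebesgue or counting measure on $U$, normalized to have mass one. The drift $b(x,u)$, volatility $\sigma(x,u)$ and reward $\ell(x,u)$ are Borel, and $\Sigma:=\sigma\sigma^\top$.

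**Assumption 1.**

- **(A1)** $\Sigma(x,u)\succeq C_0^{-1}I_d$.
- **(A2)** $b(\cdot,u)$, $\sigma(\cdot,u)$ and $\ell(\cdot,u)$ are bounded in $C_b^2(\mathbb R^d)$, uniformly in $u$.
- **(A3)** The temperature $\lambda$ and the discount rate $\rho$ are positive.

A policy is a Borel family of probability densities $\pi(x,\cdot)$ on $U$. Put
$$g^\pi:=\int_U g\,\pi\,du\quad(g=b,\Sigma,\ell),\qquad \mathcal H^\pi:=\int_U\pi\log\pi\,du\ge0.$$
Let $\Pi$ be the set of policies for which $\Sigma^\pi$ is continuous and $\mathcal H^\pi$ is bounded. For $\pi\in\Pi$, the equation
$$dX_t=b^\pi(X_t)\,dt+\Sigma^\pi(X_t)^{1/2}\,dW_t$$
has a unique weak solution, which is strong Markov and strong Feller (Stroock and Varadhan 1979, Chapter 7). Define
$$R_\pi f(x):=\mathbb E_x\int_0^\infty e^{-\rho t}f(X_t)\,dt,\qquad V^\pi:=R_\pi(\ell^\pi-\lambda\mathcal H^\pi),$$
$$L_\pi v:=\rho v-b^\pi\cdot\nabla v-\tfrac12\operatorname{tr}(\Sigma^\pi D^2v).$$
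Then $R_\pi f$ is continuous for bounded Borel $f$, and $R_\pi L_\pi v=v$ for $v\in C_b^2$ by Itô's formula.

With $H[v]:=\ell+b\cdot\nabla v+\frac12\operatorname{tr}(\Sigma D^2v)$, set
$$F_\pi[v]:=\int_U(H[v]-\lambda\log\pi)\,\pi\,du,\qquad F[v]:=\lambda\log\int_Ue^{H[v]/\lambda}du,\qquad \Phi[v]:=e^{(H[v]-F[v])/\lambda}.$$
The operator $F$ is convex and uniformly elliptic. Hence, for every $f\in C_b^2(\mathbb R^d)$, the equation

$$\rho v=F[v]+f \tag{2}$$

has a solution $V_f\in C_b^{2,\alpha}(\mathbb R^d)$ for some $\alpha\in(0,1)$. This is the Evans–Krylov theory (Caffarelli and Cabré 1995; for this equation see Tang, Zhang and Zhou 2022 and Wang and Zhou 2026, Theorem 2.1).

The exploratory HJB equation is (2) with $f=0$. We write $V:=V_0$ and $\pi^*:=\Phi[V]$. Schauder estimates for difference quotients give $V\in C_b^3$. Consequently $\log\pi^*$ and $\nabla_x\log\pi^*$ are bounded, and $\Sigma^{\pi^*}$ is Lipschitz.

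**Notations.** We write $R_*$ and $L_*$ for $R_{\pi^*}$ and $L_{\pi^*}$, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^d)$. The unit cube centered at $j\in\mathbb Z^d$ is $Q_j$. For a process started at $x$, let $\tau_s$ be the exit time from $B_s(x)$, and put
$$R_\pi^sf(x):=\mathbb E_x\int_0^{\tau_s}e^{-\rho t}f(X_t)\,dt.$$
Constants $c,C>0$ may depend on the control problem and on the bound $M$ introduced below. They never depend on $x$, $n$ or the policy.

### 2.2 Policy iteration scheme

Exact soft PI is the recursion $\pi^{n+1}=\Phi[V^{\pi^n}]$. The Gibbs identity $F_\pi[v]=F[v]-\lambda\,\mathrm{KL}(\pi\|\Phi[v])$ gives the standard performance-difference formula

$$v-V^\pi=R_\pi\big(\rho v-F_\pi[v]\big)=R_\pi\big(\rho v-F[v]+\lambda\,\mathrm{KL}(\pi\|\Phi[v])\big) \tag{3}$$

for $v\in C_b^2$ and $\pi\in\Pi$. Taking $v=V$, we obtain the optimality gap

$$\Delta^\pi:=V-V^\pi=R_\pi h^\pi\ge0,\qquad h^\pi:=\lambda\,\mathrm{KL}(\pi\|\pi^*). \tag{4}$$

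Thus $V$ is the optimal value and $\pi^*$ is an optimal policy.

The next lemma collects classical estimates whose constants are uniform over $\Pi$.

**Lemma 1 (Occupation estimates).** *There is $\gamma>0$ such that the following hold for all $\pi\in\Pi$, $x\in\mathbb R^d$ and bounded Borel $f$.*

*(a) $\mathbb E_xe^{-\rho\tau_s}\le1/\cosh(\gamma s)$ for all $s>0$.*

*(b) If $s\le s_0$, then $R_\pi^s|f|(x)\le C(s_0)\,s\,\|f\|_{L^d(B_s(x))}$.*

*(c) If $s\le s_0$ and $|E\cap B_s(x)|\ge\eta|B_s|$ with $\eta>0$, then $R_\pi^{2s}1_E(x)\ge c(s_0,\eta)\,s^2$.*

*(d) $R_\pi|f|(x)\le C\sum_{j\in\mathbb Z^d}e^{-\gamma|x-j|}\|f\|_{L^d(Q_j)}$.*

*(e) If $\pi=\pi^*$, or if $\sigma$ does not depend on $u$, then $R_\pi|f|\le C\,\Gamma*|f|$, where*
$$\Gamma(x):=e^{-\gamma|x|}+\int_0^1t^{-d/2}e^{-c|x|^2/t}\,dt.$$

See Appendix A for the proof.

## 3 Physics-informed mesh-free approach

We analyze the scheme PINN-SPI of Kim et al. (2025a), with the diffusion term included in the Gibbs target.

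> **Algorithm 1 (PINN-SPI).** Choose a policy $\tilde\pi^0$. For $n=0,1,\dots$:
>
> 1. **Policy evaluation.** Train $\tilde v^n$ to reduce the mean square of $q_n:=\rho\tilde v^n-F_{\tilde\pi^n}[\tilde v^n]$.
> 2. **Policy improvement.** Put $\hat\pi^{n+1}:=\Phi[\tilde v^n]$. Train $\tilde\pi^{n+1}$ to reduce the mean of $k_{n+1}:=\lambda\,\mathrm{KL}(\tilde\pi^{n+1}\|\hat\pi^{n+1})$.

### 3.1 Error estimates

Let $r_n(x):=\|\tilde\pi^n(x,\cdot)-\hat\pi^n(x,\cdot)\|_{L^2(U)}$, and set
$$q:=\sup_{n\ge0}\|q_n\|_2,\qquad k:=\sup_{n\ge1}\|k_n\|_1,\qquad r:=\sup_{n\ge1}\|r_n\|_2.$$
We write $R_n$, $L_n$, $h_n$ and $\Delta_n$ for the objects attached to $\tilde\pi^n$.

**Assumption 2.** For every $n$, we have $\tilde v^n\in C_b^2(\mathbb R^d)$ and $\tilde\pi^n\in\Pi$, and $q_n$ is continuous. There is $M\ge1$ such that $\mathcal H^{\tilde\pi^n}\le M$ and $k_{n+1}\le M$ for all $n$.

The bound $M$ need not be small, and no uniform bound on derivatives of the networks is assumed. If $\tilde\pi^n$ is uniformly bounded above and $\hat\pi^n$ is uniformly bounded away from zero, both inequalities hold. These two density bounds are already used in the proof of (1), which applies Lemmas 2 and 3 of Kim et al. (2025a) to the learned iterates.

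**Three-term decomposition.** By (3), $\tilde v^n-V^{\tilde\pi^n}=R_nq_n$. Therefore

$$\tilde v^n-V=\underbrace{R_*q_n}_{\text{linear response}}+\underbrace{(R_n-R_*)q_n}_{\text{change of dynamics}}-\underbrace{\Delta_n}_{\text{optimality gap}}. \tag{5}$$

Our first theorem shows that only the first term is of first order in the errors.

**Theorem 1 (Pointwise error).** *Suppose that Assumptions 1 and 2 hold and that $|q_n|\le M$ for all $n$. There are $\kappa\in(0,1)$ and $C$ such that, everywhere on $\mathbb R^d$ and for all $n\ge0$,*

$$\Delta_{n+1}\le\kappa\,\Delta_n+C\,R_*(q_n^2+k_{n+1}), \tag{6}$$

$$|\tilde v^n-V-R_*q_n|\le2\Delta_n+C\,R_*(q_n^2). \tag{7}$$

For $0<t\le1$, define
$$\omega_d(t):=\begin{cases}t^2,&d\le3,\\ t^2\sqrt{1+\log(1/t)},&d=4,\\ t^{1+4/d},&d\ge5.\end{cases}$$
Set $\omega_d(0):=0$ and $\omega_d(t):=t$ for $t\ge1$. Then $\omega_d(t)\le t$ for all $t$, and $\omega_d(t)=o(t)$ as $t\to0$.

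**Theorem 2 ($L^2$ error).** *Suppose that Assumptions 1 and 2 hold. There are $\kappa\in(0,1)$ and $C$ with the following properties for every bounded Borel set $\mathcal X$ and every $n\ge0$.*

*(i) Suppose that $\sigma$ does not depend on $u$, or that $d\le2$, or that $\sup_j\|q_j\|_\infty\le M$. Then*

$$\|\tilde v^n-V\|_{L^2(\mathcal X)}\le C\big(q+\omega_d(\sqrt k)\big)+C|\mathcal X|^{1/2}\kappa^n. \tag{8}$$

*(ii) If $\sup_j\|q_j\|_\infty\le M$, then*

$$\|V-V^{\tilde\pi^n}\|_{L^1(\mathcal X)}\le C(q^2+k)+C|\mathcal X|\kappa^n. \tag{9}$$

*If in addition $\hat\pi^j\ge1/M$ for all $j$, then $k$ may be replaced by $r^2$ in both bounds.*

The proofs rest on two stability results that hold for arbitrary policies.

**Proposition 1 (Stability of occupation measures).** *For all $M,\eta>0$ there is $C_{M,\eta}$ such that, for every $\pi\in\Pi$ and every Borel $f$ with $|f|\le M$,*
$$|R_\pi f-R_*f|\le\eta\,\Delta^\pi+C_{M,\eta}\,R_*(f^2).$$

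**Proposition 2 (Cost of avoiding a set).** *For every $\Lambda>0$ there is $K$ such that, for every $\pi\in\Pi$ and every Borel $g$ with $0\le g\le1$,*
$$\Lambda\,R_*g\le K\,R_\pi g+\Delta^\pi.$$

They are proved in Appendices B and C. The contraction comes from the freedom to take $\eta$ small and $\Lambda$ large.

**Proof of Theorem 1.** Since $\log\pi^*$ is bounded and $\mathcal H^{\tilde\pi^n}\le M$, there is a constant $\bar h\ge1$ with $h_n\le\bar h$ for all $n$. Fix $n$ and put
$$g_n:=F[\tilde v^n]-F_{\tilde\pi^n}[\tilde v^n]\ge0,\qquad \chi:=\min\{g_n,1\},\qquad \pi':=(1-\chi)\pi^*+\chi\tilde\pi^n.$$
We have $g_n-q_n=F[\tilde v^n]-\rho\tilde v^n$. Hence $\chi$ is continuous and $\pi'\in\Pi$. (Switching arguments are also used for exact PI; see Wang and Zhou 2026 and the work cited there.)

Write $\epsilon^\pi:=|R_\pi q_n-R_*q_n|$ and $\mathcal E_n:=R_*(q_n^2)$. By Proposition 1, for every $\eta>0$,

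$$\epsilon^\pi\le\eta\,\Delta^\pi+C_\eta\,\mathcal E_n\qquad\text{for }\pi\in\{\tilde\pi^n,\tilde\pi^{n+1},\pi'\}. \tag{10}$$

This is the only use of the bound $|q_n|\le M$.

*Step 1: an upper bound for the current gap.* Let $e:=V-\tilde v^n$. The Gibbs identity gives
$$L_*e=F_{\pi^*}[\tilde v^n]-\rho\tilde v^n\le g_n-q_n,\qquad L_ne=h_n-q_n.$$
Since $(1-\chi)g_n\le\chi$, we get
$$L_{\pi'}e=(1-\chi)L_*e+\chi L_ne\le(1+\bar h)\chi-q_n.$$
Apply $R_{\pi'}$ and use $\Delta_n=e+R_nq_n$ to obtain

$$\Delta_n\le(1+\bar h)R_{\pi'}\chi+\epsilon^{\pi'}+\epsilon^{\tilde\pi^n}. \tag{11}$$

Convexity of relative entropy gives $h^{\pi'}\le\bar h\chi$, so $\Delta^{\pi'}\le\bar hR_{\pi'}\chi$ by (4). Proposition 1 with $f=\chi$ and $\eta=1/(2\bar h)$ now yields
$$R_{\pi'}\chi\le\tfrac12R_{\pi'}\chi+CR_*\chi.$$
Hence $R_{\pi'}\chi$ and $\Delta^{\pi'}$ are both at most $CR_*\chi$. We insert these bounds and (10), with $\eta=\frac12$, into (11). This gives a constant $C_1$ with

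$$\Delta_n\le C_1R_*\chi+C\mathcal E_n. \tag{12}$$

*Step 2: a lower bound for the improvement.* Apply Proposition 2 to $\tilde\pi^{n+1}$ with $\Lambda=2C_1$. We may take $K\ge2$. By (12),

$$KR_{n+1}g_n\ge KR_{n+1}\chi\ge2\Delta_n-\Delta_{n+1}-C\mathcal E_n. \tag{13}$$

*Step 3: contraction.* Subtracting (3) for $(\tilde v^n,\tilde\pi^n)$ from (3) for $(\tilde v^n,\tilde\pi^{n+1})$ gives
$$\Delta_{n+1}-\Delta_n=R_{n+1}(q_n-g_n+k_{n+1})-R_nq_n.$$
Multiply by $K$ and use (13):
$$(K-1)\Delta_{n+1}\le(K-2)\Delta_n+K\big(\epsilon^{\tilde\pi^n}+\epsilon^{\tilde\pi^{n+1}}+R_{n+1}k_{n+1}\big)+C\mathcal E_n.$$
Since $0\le k_{n+1}\le M$, Proposition 1 gives $R_{n+1}k_{n+1}\le\eta\Delta_{n+1}+C_\eta R_*k_{n+1}$. Use this and (10) with $\eta=1/(4K)$ to obtain

$$\big(K-\tfrac32\big)\Delta_{n+1}\le\big(K-\tfrac74\big)\Delta_n+C\big(\mathcal E_n+R_*k_{n+1}\big). \tag{14}$$

This is (6) with $\kappa=(4K-7)/(4K-6)$. Finally, (5) and (10) with $\eta=1$ give

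$$|\tilde v^n-V-R_*q_n|\le2\Delta_n+C\mathcal E_n, \tag{15}$$

which is (7). ∎

**Proof of Theorem 2.** Since $\Gamma\in L^1$, Lemma 1(e) shows that $R_*$ is bounded on $L^1$ and on $L^2$. If $\sup_j\|q_j\|_\infty\le M$, then (14) and (15) hold with $\|\mathcal E_n\|_2\le Cq$ and $\|\mathcal E_n\|_1\le Cq^2$.

In the other two cases of (i), the operators $R_\pi$ are bounded on $L^2$ uniformly in $\pi$. For uncontrolled diffusion this follows from Lemma 1(e). For $d\le2$ it follows from Lemma 1(d), the inequality $\|f\|_{L^d(Q_j)}\le\|f\|_{L^2(Q_j)}$, and Young's inequality on $\mathbb Z^d$. In these cases, redefine $\mathcal E_n$ as the sum of the three functions $\epsilon^\pi$ in (10). Then (10) holds trivially, so (14) and (15) remain valid, and again $\|\mathcal E_n\|_2\le Cq$.

Iterating (14) from $\Delta_0\le\bar h/\rho$ gives

$$0\le\Delta_n\le C\kappa^n+C\sum_{j=0}^{n-1}\kappa^{n-1-j}\big(\mathcal E_j+R_*k_{j+1}\big). \tag{16}$$

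Integration over $\mathcal X$ proves (9).

By (15) and (16), the bound (8) follows once we show that $\|\Gamma*k_j\|_2\le C\omega_d(t)$, where $t:=\sqrt k$. We may assume $t>0$. We have $\|k_j\|_1\le t^2$ and $\|k_j\|_2\le\sqrt M\,t$. If $t\ge1$, use $\Gamma\in L^1$. If $t<1$ and $d\le3$, use $\Gamma\in L^2$.

If $t<1$ and $d\ge4$, note that $\Gamma(x)\le C|x|^{2-d}$ and that $\Gamma$ decays exponentially. Splitting $\Gamma$ at the radius $s=t^{2/d}$ gives
$$\|\Gamma*k_j\|_2\le Cs^2t+t^2\|\Gamma\|_{L^2(\mathbb R^d\setminus B_s)}.$$
The last norm is at most $C\sqrt{1+\log(1/s)}$ for $d=4$, and at most $Cs^{2-d/2}$ for $d\ge5$. This proves (8).

If $\hat\pi^j\ge1/M$, then
$$k_j\le\lambda\int_U\frac{(\tilde\pi^j-\hat\pi^j)^2}{\hat\pi^j}\,du\le\lambda Mr_j^2.$$
Since $\omega_d$ is increasing and $\omega_d(t)/t^2$ is nonincreasing, the last assertion follows. ∎

Because Theorem 1 is pointwise, it also applies to networks trained on a ball. Buffers are used for the same purpose by Kim et al. (2025b) and Nakano (2026).

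**Corollary 1 (Bounded training domain).** *Let Assumption 1 hold. Suppose that the iterates are defined only on $B_a$, with $\|\tilde v^n\|_{C^2(B_a)}\le M$, $\tilde\pi^n\le M$, and $\tilde\pi^n$ continuous in $x$. Define $q$ and $r$ by norms over $B_a$. Then, for $1<s<a$ and Borel $\mathcal X\subset B_{a-s}$,*
$$\|\tilde v^n-V\|_{L^2(\mathcal X)}\le C\big(q+\omega_d(r)\big)+C|\mathcal X|^{1/2}\big(\kappa^n+e^{-\gamma s}\big),$$
*with constants independent of $a$ and $s$.*

**Proof.** Take $\phi\in C_c^\infty(B_a)$ with $0\le\phi\le1$, $\phi=1$ on $B_{a-1}$, and $\|\phi\|_{C^2}\le C$. The pairs $(\phi\tilde v^n,\ \phi\tilde\pi^n+1-\phi)$ satisfy the hypotheses of Theorem 1 with a larger $M$. Their Gibbs targets are uniformly bounded away from zero, and their errors agree with the original ones on $B_{a-1}$.

In (15) and (16), split each error into its parts inside and outside $B_{a-1}$. The inner parts are estimated as in Theorem 2. By Lemma 1(a), the outer parts contribute at most $CR_*1_{\mathbb R^d\setminus B_{a-1}}\le Ce^{-\gamma s}$ on $\mathcal X$. ∎

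## 4 Examples

We test the estimates on problems with $\ell=0$, for which $V=0$ and $\pi^*=1$. In each example the iterates do not depend on $n$, so the term $\kappa^n$ disappears as $n\to\infty$.

**Proposition 3 (Sharpness).**

*(a) For every $d$, $\rho$ and $\lambda$, none of the terms $q$ and $\omega_d(\sqrt k)$ in (8), or $q^2$ and $k$ in (9), can be replaced by a term of smaller order. This holds with constant diffusion, and also with $r^2$ in place of $k$.*

*(b) For every $d\ge3$, there are a problem with controlled diffusion and a family of iterates satisfying Assumption 2 with a fixed $M$, such that $k=r=0$, $q\to0$ and $\|\tilde v^n-V\|_{L^2(B_1)}\to\infty$.*

*(c) For every $\rho>0$, the bound (1) can fail if $q$ and $r$ are measured only on a ball $\mathcal X$ containing the support of the drift.*

Fix $\phi\in C_c^\infty(B_2)$ with $0\le\phi\le1$ and $\phi=1$ on $B_1$.

### 4.1 Constant diffusion

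Let $U=[0,1]$ and $\Sigma=2I_d$.

**Proof of (a).** First take $b=0$, so that $\Phi[v]=1$ for every $v$. For small $s>0$, let
$$\tilde\pi^n=1+\phi(x/s)\big(u-\tfrac12\big),\qquad \tilde v^n=V^{\tilde\pi^n}=-R_*k_1.$$
Then $q=0$, $k_1\asymp\phi(\cdot/s)^2$ and $k\asymp r^2\asymp s^d$. The kernel of $R_*$ is the Bessel kernel, which is at least $c|x|^{-(d-2)_+}$ on $B_2$. Hence
$$|\tilde v^n(x)-V(x)|=\Delta_n(x)\ge cs^d|x|^{-(d-2)_+}\qquad\text{for }2s\le|x|\le1.$$
Integration gives $\|\tilde v^n-V\|_{L^2(B_1)}\ge c\,\omega_d(r)$ and $\|\Delta_n\|_{L^1(B_1)}\ge cr^2$.

Next take $b=(u-\frac12)\phi(x)e_1$. For small $t>0$, let $\tilde v^n=tx_1\phi$ and $\tilde\pi^n=\Phi[\tilde v^n]$. Then $k=r=0$, $q\le Ct$ and $\|\tilde v^n-V\|_{L^2(B_1)}\ge ct$. On $B_1$ the policy is proportional to $e^{tu/\lambda}$, so $h_n\ge ct^2$ there. By (4) and Lemma 1(c), $\Delta_n\ge ct^2$ on $B_1$.

Both families satisfy all hypotheses of Theorem 2 with a fixed $M$. ∎

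**Proof of (c).** Keep the last drift and let $d\ge2$. Take $\mathcal X=B_2$, $\tilde\pi^n=1$ and $\tilde v^n=\phi(x/2)e^{\sqrt\rho\,x_2}$. Since $b\cdot\nabla\tilde v^n=0$ everywhere, $r_n=0$. Also $q_n=0$ on $\mathcal X$, while $\tilde v^n-V=e^{\sqrt\rho\,x_2}$ there. ∎

### 4.2 Controlled diffusion

**Proof of (b).** We use a radial operator of the classical Gilbarg–Serrin type. Let $b=0$, $\rho=1$ and
$$P(e):=ee^\top+\frac{I_d-ee^\top}{4(d-1)},\qquad|e|=1.$$
These matrices form a compact subset of the open cone of positive definite matrices. We can therefore choose a set $U$ of $N$ actions and constant positive definite matrices $\Sigma(u)$ such that the convex hull of the $\frac12\Sigma(u)$ contains every $P(e)$. Then, for every unit vector $e$,
$$F[v]\ge\operatorname{tr}(P(e)D^2v)-\lambda\log N.$$

For radial $v$, with $t=|x|$ and $e=x/t$, the trace equals $v''+v'/(4t)$. For $\psi=(1-t^{3/4})_+^3$ it equals $\frac{27}8t^{-1/2}(1-t^{3/4})_+$, which is at least $\psi$.

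Let $\vartheta\ge0$ be smooth and equal to $|x|^{3/4}$ outside $B_1$. For small $s$, put $\psi_s:=(1-s^{3/4}\vartheta(x/s))_+^3$. Then $\psi_s=\psi$ outside $B_s$, and $|\psi_s|+|D^2\psi_s|\le Cs^{-5/4}$ in $B_s$. Thus $v_s:=s^{-1/8}\psi_s-\lambda\log N$ satisfies
$$v_s-F[v_s]\le f_s:=Cs^{-11/8}\phi(x/s).$$
Applying (3) to $v_s$ and to $V_{f_s}$, with $\pi=\Phi[v_s]$, gives $V_{f_s}\ge v_s$.

Take $\tilde v^n=V_{f_s}$ and $\tilde\pi^n=\Phi[V_{f_s}]$. Then $\mathcal H^{\tilde\pi^n}\le\log N$, $k=r=0$ and $q_n=f_s$. As $s\to0$, we have $q=Cs^{d/2-11/8}\to0$, whereas $\tilde v^n\ge v_s\to\infty$ uniformly on $B_{1/2}\setminus B_{1/4}$. ∎

## 5 Discussion

**The training losses control performance.** The quantities $q^2$ and $k$ are the population versions of the two losses in Algorithm 1. By (9), the optimality gap is linear in their sum. By (16), the effect of a poorly trained early iterate decays geometrically.

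**Accuracy matters most in the last evaluation.** In (7), only the current residual enters at first order. Earlier residuals enter through their squares.

The results have the following limitations.

**Constants and sampling.** We do not track how $C$ and $\kappa$ depend on $d$, $\lambda$, $\rho$ and $M$, and we do not claim that the iteration term is optimal. Passing from empirical to population losses requires a separate argument.

**Model assumptions.** The coefficients are bounded and uniformly elliptic, which excludes linear-quadratic models. The entropy bound in Assumption 2 is automatic for finite $U$. For continuous actions it is a condition on the policy network, satisfied for example by bounded logits.

**Summary.** The $L^2$ stability of PINN-SPI requires neither a large discount rate nor an uncontrolled diffusion. Theorem 2 and Proposition 3 determine the order at which each training error affects the value and the policy.

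## References

Aronson, D. G. 1968. Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.

Bobkov, S. G.; and Götze, F. 1999. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.

Caffarelli, L. A.; and Cabré, X. 1995. *Fully Nonlinear Elliptic Equations*. AMS.

Dong, H.; and Kim, D. 2018. On $L_p$-estimates for elliptic and parabolic equations with $A_p$ weights. *Trans. Amer. Math. Soc.* 370.

Dong, H.; and Krylov, N. V. 2019. Fully nonlinear elliptic and parabolic equations in weighted and mixed-norm Sobolev spaces. *Calc. Var. PDE* 58. Numbering as in arXiv:1806.00077.

Gilbarg, D.; and Trudinger, N. S. 2001. *Elliptic Partial Differential Equations of Second Order*. Springer.

Huang, Y.-J.; Wang, Z.; and Zhou, Z. 2025. Convergence of policy iteration for entropy-regularized stochastic control problems. arXiv:2209.07059.

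Ito, K.; Reisinger, C.; and Zhang, Y. 2021. A neural network-based policy iteration algorithm with global $H^2$-superlinear convergence for stochastic games on domains. *Found. Comput. Math.* 21.

Jiao, Y.; Wu, P.; Yang, J. Z.; Zhang, R.; and Zhou, T. 2026. Policy and value iteration for entropy-regularized stochastic control. arXiv:2611.34002.

Kerimkulov, B.; Šiška, D.; and Szpruch, Ł. 2020. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM J. Control Optim.* 58.

Kim, Y.; Cho, N.; Kim, M.; and Kim, Y. 2025a. Physics-informed approach for exploratory Hamilton–Jacobi–Bellman equations via policy iterations. arXiv:2508.01720.

Kim, Y.; Kim, M.; Kim, Y.; and Cho, N. 2025b. Physics-informed policy iteration for high-dimensional Hamilton–Jacobi–Bellman equations: interior error bounds without boundary data. arXiv:2508.01718.

Krylov, N. V. 1980. *Controlled Diffusion Processes*. Springer.

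Ma, J.; Wang, G.; and Zhang, J. 2024. Convergence analysis for entropy-regularized control problems: a probabilistic approach. arXiv:2406.10959.

Miao, L. 2026. Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions. arXiv:2609.15607.

Nakano, Y. 2026. Convergence of kernel and neural-network methods for Hamilton–Jacobi–Bellman equations on unbounded domains. arXiv:2610.09299.

*Policy iteration convergence for exploratory stochastic control with controlled diffusion.* arXiv:2612.40236.

Puterman, M. L.; and Brumelle, S. L. 1979. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4.

Sirakov, B. 2016. Boundary weak Harnack estimates and quantitative strong maximum principles for uniformly elliptic PDE. arXiv:1608.01359.

Smears, I.; and Süli, E. 2014. Discontinuous Galerkin finite element approximation of Hamilton–Jacobi–Bellman equations with Cordes coefficients. *SIAM J. Numer. Anal.* 52.

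Stroock, D. W.; and Varadhan, S. R. S. 1979. *Multidimensional Diffusion Processes*. Springer.

Tang, W.; Zhang, Y. P.; and Zhou, X. Y. 2022. Exploratory HJB equations and their convergence. *SIAM J. Control Optim.* 60.

Tran, H. V.; Wang, Z.; and Zhang, Y. P. 2025. Policy iteration for exploratory Hamilton–Jacobi–Bellman equations. *Appl. Math. Optim.* 91.

Wang, H.; Zariphopoulou, T.; and Zhou, X. Y. 2020. Reinforcement learning in continuous time and space: a stochastic control approach. *J. Mach. Learn. Res.* 21.

Wang, Z.; and Zhou, Z. 2026. Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients. arXiv:2612.43583.

## Appendix A. Proof of Lemma 1

**(a)** The function $\psi(y)=\cosh(\gamma|y-x|)$ satisfies $|\nabla\psi|\le\gamma\psi$ and $|D^2\psi|\le C\gamma^2\psi$. For small $\gamma$ we therefore have $L_\pi\psi\ge0$ for every $\pi$. Apply Itô's formula up to $\tau_s$.

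**(b)** This is the Aleksandrov–Krylov estimate, rescaled to $B_s(x)$ (Krylov 1980, Chapter 2; Gilbarg and Trudinger 2001, Theorem 9.1). It also holds without discounting and from any starting point in the ball.

**(c)** We use Krylov's quantitative strong maximum principle (see Sirakov 2016). It implies the following. Suppose that $y\ge0$ is a strong solution of $-\operatorname{tr}(aD^2y)-\beta\cdot\nabla y=1_E$ in $B_2$ and that $|E\cap B_1|\ge\eta|B_1|$. Then $y(0)\ge c$, where $c>0$ depends only on $d$, $\eta$, the ellipticity constants of $a$, and $\|\beta\|_\infty$.

After rescaling, this gives $\mathbb E_x\int_0^{\tau_{2s}}1_E(X_t)\,dt\ge cs^2$. The undiscounted form of (b) with $f=1$ and the Markov property give $\mathbb E_x\tau_{2s}^2\le Cs^4$. Hence $\mathbb E_x(\tau_{2s}-Ts^2)_+\le Cs^2/T$, and
$$R_\pi^{2s}1_E(x)\ge e^{-\rho Ts_0^2}(c-C/T)\,s^2.$$
Choose $T=2C/c$.

**(d)** Suppose that $f$ is supported in $Q_j$, and let $\mu:=\sup R_\pi|f|$. Stopping at $\tau_1$ and using (a) and (b), we get $\mu\le C\|f\|_d+\mu/\cosh\gamma$. Thus $\mu\le C\|f\|_d$. Stopping at $\tau_s$ with $s=\operatorname{dist}(x,Q_j)$ gives $R_\pi|f|(x)\le Ce^{-\gamma|x-j|}\mu$. For general $f$, sum over the cubes.

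**(e)** In both cases $\Sigma^\pi$ has a fixed Lipschitz constant, so the generator can be written in divergence form with bounded coefficients. By Aronson (1968), the transition semigroup $P_t$ has a density bounded by $Ct^{-d/2}e^{-c|x-y|^2/t}$ for $t\le1$. Now
$$R_\pi|f|\le\int_0^1P_t|f|\,dt+R_\pi P_1|f|,$$
and (d) bounds the last term by $Ce^{-\gamma|\cdot|}*|f|$. ∎

## Appendix B. Proof of Proposition 1

We add $f$ to the reward and expand the optimal value to second order. This parallels the dual approach to transport–entropy inequalities (Bobkov and Götze 1999). Define
$$G(x,\xi,X):=\lambda\log\int_U\exp\Big(\frac{b\cdot\xi+\frac12\operatorname{tr}(\Sigma X)}\lambda\Big)\pi^*\,du,$$
so that $G[z]:=G(x,\nabla z,D^2z)=F[V+z]-F[V]$.

We need the following known weighted estimates. Let $w_0$ be an $A_1$ weight, meaning that $|B|^{-1}\int_Bw_0\le K\operatorname{ess\,inf}_Bw_0$ for all balls $B$. Let $\mathcal G(x,X)$ be convex and differentiable in the symmetric matrix $X$, with

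$$\mathcal G(x,0)=0,\qquad K^{-1}I_d\preceq D_X\mathcal G\preceq KI_d,\qquad|\mathcal G(x,X)-\mathcal G(x',X)|\le K|x-x'||X|. \tag{17}$$

If $p>d$ and $y,\nabla y,D^2y\in L^p(w_0\,dx)$, then

$$\int|D^2y|^pw_0\le C(d,p,K)\int\big(|\mathcal G(x,D^2y)|^p+|y|^p\big)w_0 \tag{18}$$

(Dong and Krylov 2019, Theorem 3.14). If $\mathcal G$ is linear in $X$, then (18) holds for every $p>1$ (Dong and Kim 2018). Moreover, for $p>1$ and $\varepsilon>0$,

$$\int|\nabla y|^pw_0\le\varepsilon\int|D^2y|^pw_0+C(d,p,K,\varepsilon)\int|y|^pw_0 \tag{19}$$

(Dong and Krylov 2019, Lemma 3.5).

Fix a nonzero $\varphi\in C_c^\infty(\mathbb R^d)$ with $\varphi\ge0$. By Lemma 1(d), there is a nonnegative $w\in L^1$ such that

$$\int\varphi\,R_*\psi=\int\psi\,w\qquad\text{for all bounded Borel }\psi. \tag{20}$$

We first transfer (18) to this weight. For $z\in C_b^2$, write $Z:=|\nabla z|+|D^2z|$.

**Lemma 2.** *There are constants $\beta$, $C$ and $C_p$, independent of $\varphi$, such that for all $j\in\mathbb Z^d$, $z\in C_b^2(\mathbb R^d)$ and $p>d$,*

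$$\int e^{-\beta|x-j|}w(x)\,dx\le C\operatorname*{ess\,inf}_{Q_j}w, \tag{21}$$

$$\int Z^pw\le C_p\int\big(|G[z]|^p+|z|^p\big)w, \tag{22}$$

$$\int Z^2w\le C\int|L_*z|^2w. \tag{23}$$

**Proof.** *Step 1: factorization of the weight.* Since $\Sigma^{\pi^*}$ is Lipschitz, $L_*$ has divergence form with bounded coefficients. It is an isomorphism from $H_0^1(B_N)$ to $H^{-1}(B_N)$ (Gilbarg and Trudinger 2001, Theorem 8.3), and hence so is its adjoint.

For large $N$, let $w_N\in H_0^1(B_N)$ solve the adjoint equation with right side $\varphi$. By duality, $w_N$ satisfies (20) for the process killed on leaving $B_N$. Therefore $0\le w_N\uparrow w$ almost everywhere.

Each $w_N$ is a nonnegative supersolution of the adjoint equation. The weak Harnack inequality (ibid., Theorem 8.18, adding dummy variables in low dimensions) and monotone convergence give

$$\frac1{|B|}\int_Bw\le C\operatorname*{ess\,inf}_Bw\qquad\text{for all balls of radius at most }1. \tag{24}$$

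Let $\bar w$ be the convolution of $w$ with a fixed smooth probability density supported in $B_1$. By (24), for almost every $x$,
$$(\bar w+|\nabla\bar w|+|D^2\bar w|)(x)\le C\int_{B_1(x)}w\le C\min\{\bar w(x),w(x)\}.$$
Since $\bar w\not\equiv0$, it follows that $\bar w>0$ and $\bar w(x)\le e^{\beta_0|x-x'|}\bar w(x')$ for a constant $\beta_0$.

Put $w_0:=w/\bar w$. Then $w_0\ge c$ almost everywhere, $\int_{B_1(x)}w_0\le C$ for every $x$, and $w_0$ satisfies (24). The first two properties give the $A_1$ inequality on larger balls. So $w_0$ is an $A_1$ weight with a constant independent of $\varphi$. The same properties give (21) with $\beta=\beta_0+1$.

*Step 2: proof of (22).* We first show that $|\nabla_xG(x,0,X)|\le C|X|$. Let $\pi_X$ be the probability density proportional to $e^{\operatorname{tr}(\Sigma X)/(2\lambda)}\pi^*$. Since $\int_U\pi^*\nabla_x\log\pi^*\,du=0$,
$$\nabla_xG(x,0,X)=\frac12\int_U\nabla_x\operatorname{tr}(\Sigma X)\,\pi_X\,du+\lambda\int_U(\pi_X-\pi^*)\nabla_x\log\pi^*\,du.$$
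Also $|\partial_t\pi_{tX}|\le C|X|\pi_{tX}$, so $\|\pi_X-\pi^*\|_{L^1(U)}\le C|X|$. The claimed bound follows.

Let $\zeta:=\bar w^{1/p}$, so that $|\nabla\zeta|+|D^2\zeta|\le C\zeta$ and $\zeta^pw_0=w$. Define
$$\mathcal G(x,X):=\zeta(x)\,G\big(x,0,X/\zeta(x)\big).$$
This function is convex in $X$ and vanishes at $X=0$, and $D_X\mathcal G$ is an average of the matrices $\frac12\Sigma(x,u)$. Furthermore,
$$|\nabla_x\mathcal G|\le C|\nabla\zeta|\,|X|/\zeta+C|X|\le C|X|.$$
Hence (17) holds.

The function $y:=\zeta z$ is admissible in (18), because $z\in C_b^2$ and $w\in L^1$. It satisfies
$$|\zeta\nabla z|+|\zeta D^2z-D^2y|\le C(|\nabla y|+|y|).$$
Since $G$ is Lipschitz in $(\xi,X)$, we get
$$|\mathcal G(x,D^2y)|\le\zeta|G[z]|+C(|\nabla y|+|y|).$$
Insert this in (18) and absorb the gradient term by (19). This gives (22).

*Step 3: proof of (23).* The same argument with $p=2$ and $\mathcal G(x,X)=\frac12\operatorname{tr}(\Sigma^{\pi^*}X)$ gives
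$$\int Z^2w\le C\int\big(|L_*z|^2+z^2\big)w.$$
Next, $L_*(z^2)\le2zL_*z-\rho z^2$, and $\int L_*(z^2)\,w=\int\varphi z^2\ge0$ by (20). The Cauchy–Schwarz inequality yields $\int z^2w\le4\rho^{-2}\int|L_*z|^2w$, which proves (23). ∎

**Proof of Proposition 1.** It suffices to prove that, for every $M$,

$$R_\pi f\le\Delta^\pi+R_*f+C_MR_*(f^2)\qquad\text{whenever }|f|\le M, \tag{25}$$

and then to apply this to $\pm f/\eta$. Occupation measures are absolutely continuous by Lemma 1(d). By mollification and dominated convergence, we may therefore assume that $f\in C_b^2$. The constants below do not depend on derivatives of $f$.

Let $z:=V_f-V\in C_b^2$ and $\pi_f:=\Phi[V_f]$. By (3),
$$z+\Delta^\pi=R_\pi f+\lambda R_\pi\mathrm{KL}(\pi\|\pi_f)\qquad\text{for all }\pi\in\Pi.$$
Using this for a general $\pi$, for $\pi^*$ and for $\pi_f$, we obtain

$$R_\pi f\le\Delta^\pi+z,\qquad R_*f\le z\le R_{\pi_f}f. \tag{26}$$

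Equation (2) gives $G[z]=\rho z-f$. Equivalently,
$$L_*z=f+\mathcal N,\qquad\mathcal N:=G[z]-b^{\pi^*}\cdot\nabla z-\tfrac12\operatorname{tr}(\Sigma^{\pi^*}D^2z).$$
Jensen's inequality and Hoeffding's lemma give $0\le\mathcal N\le CZ^2$. Thus $z\le R_*f+CR_*(Z^2)$, and (25) will follow from

$$R_*(Z^2)\le C_MR_*(f^2). \tag{27}$$

Fix $p>\max\{d,4,2\beta/\gamma\}$. By (26), Lemma 1(d) and Hölder's inequality,
$$|z(x)|^p\le C\sum_je^{-\gamma p|x-j|/2}\int_{Q_j}|f|^p.$$
Integrating against $w$ and using (21), we obtain $\int|z|^pw\le C\int|f|^pw$. Since $G[z]=\rho z-f$, (22) gives

$$\int Z^pw\le C\int|f|^pw\le CM^{p-2}\int f^2w. \tag{28}$$

On the other hand, (23) gives
$$\int Z^2w\le C\int f^2w+C\int Z^4w.$$
For every $t>0$ we have $Z^4\le t^2Z^2+t^{4-p}Z^p$. Choose $t$ small enough to absorb the first term, whose integral is finite, and bound the second by (28). We conclude that $\int Z^2w\le C_M\int f^2w$.

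By (20), this is (27) tested against $\varphi$. The constant does not depend on $\varphi$, and both sides of (27) are continuous. Hence (27) holds everywhere. ∎

## Appendix C. Proof of Proposition 2

We enlarge sets in the manner of the Krylov–Safonov growth lemma. The first tool is a form of a comparison argument of Krylov (see Sirakov 2016).

**Lemma 3.** *Let $\pi\in\Pi$, let $E$ and $A$ be Borel sets, and let $K>0$. Suppose that for each $x\in E$ there is $s>0$ with $R_\pi^s1_E(x)\le KR_\pi^s1_A(x)$. Then $R_\pi1_E\le KR_\pi1_A$ on $\mathbb R^d$.*

**Proof.** Let $E_0\subset E$ be compact and nonempty, and put $y:=R_\pi(1_{E_0}-K1_A)$. This function is continuous. Stopping at the first visit to $E_0$ shows that $y\le\mu:=\max\{0,\max_{E_0}y\}$ everywhere.

Suppose that $\mu>0$, and choose $x\in E_0$ with $y(x)=\mu$. With $s$ as in the hypothesis, the strong Markov property gives $\mu\le\mu\,\mathbb E_xe^{-\rho\tau_s}<\mu$, a contradiction. Hence $y\le0$. Inner regularity of the occupation measure completes the proof. ∎

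**Lemma 4.** *For every $\varepsilon>0$ there is $K_\varepsilon$ with the following property. For each Borel set $E$ there is an open set $A$ such that, for all $\pi\in\Pi$,*

$$R_\pi1_A\le K_\varepsilon R_\pi1_E,\qquad R_*1_E\le\varepsilon R_*1_A+K_\varepsilon R_\pi1_E. \tag{29}$$

**Proof.** Let $\delta\in(0,1)$ and $S\ge1$, to be chosen at the end. Put
$$\theta(x,s):=\frac{|E\cap B_s(x)|}{|B_s|},\qquad\eta:=\frac{\delta}{(S+2)^d},$$
$$A:=\{x:\theta(x,s)>\eta\text{ for some }s\in(0,S+2]\}.$$
This set is open. For $x\in A$ and a corresponding radius $s$, parts (b) and (c) of Lemma 1 give
$$R_\pi^{2s}1_A(x)\le C(S)s^2\le K(\delta,S)R_\pi^{2s}1_E(x).$$
Lemma 3, with the two sets exchanged, proves the first inequality in (29).

For the second, let $D:=\{x:\theta(x,1)>\delta\}$. Let $E_1$ be the set of points of $E\setminus D$ at which $E$ has density one. Then $E\subset E_1\cup D$ up to a null set, which is negligible by Lemma 1(d). Below, $c$ and $C$ without arguments do not depend on $\delta$ or $S$.

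*The set $E_1$.* Let $x\in E_1$. By continuity in $s$, there is $s\in(0,1]$ with $\theta(x,s)=\delta$. Every $y\in B_s(x)$ satisfies $\theta(y,2s)\ge2^{-d}\delta>\eta$, so $B_s(x)\subset A$. By Lemma 1(b), and by Lemma 1(c) applied to $A$ at radius $s/2$,
$$R_*^s1_{E_1}(x)\le C\delta^{1/d}s^2\le C\delta^{1/d}R_*^s1_A(x).$$
Lemma 3 gives $R_*1_{E_1}\le C\delta^{1/d}R_*1_A$.

*The set $D$.* We may assume that $D$ is nonempty. Every $y$ with $\operatorname{dist}(y,D)<S+1$ satisfies $\theta(y,S+2)>\eta$. Hence $y\in A$, and $R_\pi1_E(y)\ge c(\delta,S)$ by Lemma 1(c). It follows that
$$R_*1_D(x)\le\rho^{-1}\le K(\delta,S)R_\pi1_E(x)\qquad\text{if }\operatorname{dist}(x,D)\le S.$$

If $\operatorname{dist}(y,D)=S$, then $B_1(y)\subset A$, so $R_*1_A(y)\ge c$. Also $R_*1_D(y)\le Ce^{-\gamma S}$ by Lemma 1(a). Thus
$$R_*1_D\le Ce^{-\gamma S}R_*1_A\qquad\text{on }\{\operatorname{dist}(\cdot,D)=S\}.$$
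A path starting farther from $D$ must hit this set before entering $D$. The strong Markov property therefore extends the inequality to all points with $\operatorname{dist}(x,D)\ge S$.

Combining the bounds, we find
$$R_*1_E\le C\big(\delta^{1/d}+e^{-\gamma S}\big)R_*1_A+K(\delta,S)R_\pi1_E.$$
It remains to choose $\delta$ small and $S$ large. ∎

**Proof of Proposition 2.** Apply Proposition 1 with $M=\eta=1$ to $f=t1_A$, where $A$ is Borel and $0<t\le1$:
$$tR_*1_A\le tR_\pi1_A+\Delta^\pi+Ct^2R_*1_A.$$
Fixing $t$ with $Ct\le\frac12$, we obtain a constant $C_2$ such that, for every Borel set $A$,
$$R_*1_A\le2R_\pi1_A+C_2\Delta^\pi.$$
Given a Borel set $E$, take $A$ from Lemma 4 with $\varepsilon=1/(C_2\Lambda)$. Then
$$\Lambda R_*1_E\le\Lambda(2\varepsilon+1)K_\varepsilon R_\pi1_E+\Delta^\pi.$$
Finally, take $E=\{g>\theta\}$ and integrate over $\theta\in(0,1)$. ∎
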